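# Termination Errors That Do Not Depend on Episode Length – Which Ballot Theorems Are Possible

Claude

*Autonomous unpublished manuscript*

*Abstract—* A learner who gives up as soon as the negative rewards catch up with the positive ones errs with probability $2/(k+1)$, where $k>1$ is the ratio of positive to negative rewards. The length of the episode plays no role. We ask which other termination rules have this property. With two reward types, we show that every such deterministic rule, however it uses its history, has error $\min\{1,\alpha/(k+1),\beta k/(k+1)\}$, where $\alpha,\beta$ are nonnegative integers or infinite. With $d$ types, the error on any connected open cone in which the rule does not stop is a linear combination of $d!$ explicit rational functions. If the rule stops exactly on leaving a region, that region must be a convex polyhedral cone with walls as in Takács's ballot theorem. For three types we list all such regions: the whole orthant, Takács's half-spaces, products of two ballot conditions, and Thrall's chamber. In contrast, unrestricted rules on three types give a continuum of length-independent error functions.

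*Keywords-Ballot theorem; lattice path; Plackett–Luce probability; premature termination; reinforcement learning; termination rule*

## I. INTRODUCTION

A reinforcement learner often has to decide whether to abandon an episode without knowing how long it would last. Kuang and Leung [1] model the episode as a random ordering of a fixed collection of rewards. Their Rule I stops once the negative rewards are at least as numerous as the positive ones, and its error is $2/(k+1)$. They observe that only the ratio matters: the error is $0.1$ both for 190 positive and 10 negative rewards and for 760 and 40. Their more lenient Rule II loses this feature, with reported errors $0.0905$ and $0.0976$ on the same episodes.

Exact formulas involving only proportions are classical in ballot theory. The formula for Rule I is Bertrand's, which Barbier extended to integer slopes [2]. Takács [3] allowed many step sizes, and Thrall [4] found a product formula for keeping several candidates in strict order. Other natural conditions, such as Kreweras's requirement that one candidate lead two others [5], have more complicated answers. Later work treats stationary sequences [6], general random walks [7] and staircase boundaries [8]; see [9] for a survey. These works begin with a boundary and study its probability. We know of no earlier classification of the rules whose probability depends only on proportions.

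Some of our tools have precedents. The path-counting criterion of Lemma 1 is of the kind used for Bernoulli factories [10]. That convexity and integrality force piecewise linearity is an idea of Thurston [11], developed by Kedlaya and Tynan [12]. Bergeron, Garsia and Wallach [13] studied polynomial solutions of the operators $\sum_i x_i\partial_i^j$, $j\ge2$, and used regular sequences to bound dimensions, as we do in Theorem 2.

The purpose of this paper is to go from the property to the rule. Theorem 1 settles the two-type model of [1]. Theorems 2 and 3 constrain the formula and the region for any number of types, and Theorem 4 gives the complete list of regions for three. Theorem 5 shows that the rigidity of Theorem 1 fails for three types. No continuity or algebraic form of the error is assumed.

## II. LENGTH-INDEPENDENT TERMINATION ERRORS AND THEIR CLASSIFICATION

### A. Termination Rules and Survival Probabilities

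A trial of a new route may end early, slightly late or very late, so we allow $d\ge2$ reward types. An episode has a *composition* $v\in\mathbb N^d\setminus\{0\}$, where $v_i\ge0$ counts the rewards of type $i$. Its length is $|v|=\sum_i v_i$, and its $M(v)=|v|!/\prod_i v_i!$ orderings are equally likely. We write $e_i$ for the unit vectors.

A *rule* decides after each reward, including the last, whether to stop. The decision is a deterministic function of the history so far. Let $p(v)$ be the probability of stopping and $g(v)=1-p(v)$ the probability of surviving. Following [1], we call $p$ the *termination error*, although stopping is desirable on a failing episode. The rule is *length-independent* if
$$p(mv)=p(v)\qquad\text{for all }v\text{ and all integers }m\ge1 .$$

Two classical results supply examples. If type $i$ has integer value $r_i\le1$, then all cumulative rewards are positive with probability [3]
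$$\frac{(r\cdot v)^+}{|v|}.\tag{1}$$
If $v_1>\dots>v_d>0$, then the probability that each type $i<d$ strictly leads type $i+1$ whenever the latter has appeared is [4]
$$\prod_{i<j}\frac{v_i-v_j}{v_i+v_j}.\tag{2}$$

**Lemma 1.** A function $g:\mathbb N^d\setminus\{0\}\to[0,1]$ is the survival probability of a rule if and only if every $M(v)g(v)$ is an integer and
$$g(v)\le\sum_{i:\,v_i>0}\frac{v_i}{|v|}\,g(v-e_i)\qquad(|v|\ge2).\tag{3}$$
Equality holds at $v$ if the rule never stops at composition $v$.

**Proof.** Put $K=Mg$. Inequality (3) says that $K(v)\le\sum_iK(v-e_i)$. For a rule, the left side counts the surviving histories of composition $v$. The right side counts those that had survived before their last reward. Conversely, given $g$, proceed by induction on $|v|$ and let exactly $K(v)$ of the available histories continue. ∎

### B. All Length-Independent Errors for Two Reward Types

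Let $k\in(0,\infty)$ be the ratio of positive to negative rewards, and let $\theta=k/(k+1)$ be the proportion of positive ones. For $\mu,\nu\in\mathbb N\cup\{\infty\}$, with $\infty\cdot0=0$, consider the following rule.

**Rule B$(\mu,\nu)$**: *If the first reward is positive, stop once the positive count is at most $\mu$ times the negative count. If it is negative, stop once the negative count is at most $\nu$ times the positive count.*

**Theorem 1.** For every length-independent rule on two types there are $\alpha,\beta\in\mathbb N\cup\{\infty\}$ such that, on all episodes containing both types,
$$p=\min\Big\{1,\ \frac{\alpha}{k+1},\ \frac{\beta k}{k+1}\Big\}.\tag{4}$$
Every such function is attained by some Rule B$(\mu,\nu)$.

**Proof.** Write the error as $f(\theta)$ for $\theta\in\mathbb Q\cap[0,1]$.

*Step 1: $f$ is lower semicontinuous.* Let $V_j$ be the composition of the first $j$ rewards. Read backwards in $j$, this is a Markov chain that moves from $u$ to $u-e_i$ with probability $u_i/|u|$. By (3), $p$ is a nonnegative supermartingale along it. For rational $\theta_0$, optional stopping gives
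$$f(\theta)\ge f(\theta_0)\Pr(\text{some nonempty prefix has proportion }\theta_0).$$
Let the length tend to infinity with $\theta$ fixed. We obtain $f(\theta)\ge f(\theta_0)\rho_J(\theta)$, where $\rho_J(\theta)$ is the probability of such a prefix within $J$ independent Bernoulli$(\theta)$ trials. Each $\rho_J$ is a polynomial. Also $\rho_J(\theta_0)\to1$, since a mean-zero random walk on $\mathbb Z$ is recurrent. Hence $\liminf_{\theta\to\theta_0}f(\theta)\ge f(\theta_0)$.

*Step 2: $f$ is concave.* Suppose that $\theta_0<y<\theta_1$ are rational and $f(y)<\ell(y)$, where $\ell$ is the chord of $f$ between $\theta_0$ and $\theta_1$. Put
$$\varphi(\theta)=f(\theta)-\ell(\theta)+\gamma(\theta-\theta_0)(\theta_1-\theta),$$
with $\gamma>0$ so small that $\varphi(y)<0$. For $0<a<n$, inequality (3) and strict concavity of the last term give
$$\varphi\Big(\frac an\Big)>\frac an\,\varphi\Big(\frac{a-1}{n-1}\Big)+\frac{n-a}{n}\,\varphi\Big(\frac a{n-1}\Big).\tag{5}$$
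By Step 1, $\varphi>\varphi(y)$ within some distance $\delta>0$ of the two endpoints.

For large $N$, minimize $\varphi$ over the fractions in $[\theta_0,\theta_1]$ with denominator at most $N$. A minimizer is at least $\delta$ from both endpoints. Write it as $a/n$, not necessarily reduced, with $N/2<n\le N$. Both fractions on the right of (5) then belong to the set over which we minimized, a contradiction.

*Step 3: $nf(a/n)$ is an integer if $n$ is prime and $0<a<n$.* By Lemma 1, $f(a/n)$ is rational and its denominator divides $\binom{mn}{ma}$ for every $m$. The choice $m=1$ shows that $n^2$ does not divide this denominator. For a prime $q\ne n$, choose $m$ with $mn=q^j-1$ for some $j\ge1$. All base-$q$ digits of $mn$ equal $q-1$, so $q\nmid\binom{mn}{ma}$ by Lucas's theorem. The denominator therefore divides $n$.

*Step 4: the affine pieces.* Extend $f$ to a continuous concave function on $(0,1)$. At a point of differentiability, $f'$ is a limit of quotients $n[f((a+1)/n)-f(a/n)]$ with $n$ prime. It is therefore an integer. Since $f'$ is monotone, $f$ is piecewise affine with integer slopes.

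If a piece has intercept $c$, Step 3 gives $nc\in\mathbb Z$ for all large primes $n$, so $c\in\mathbb Z$. Each piece is thus $w_1\theta+w_2(1-\theta)$ with integer coefficients. By concavity, $f$ is the minimum of these affine functions, and $f\ge0$ forces $w_1,w_2\ge0$. If both are positive, $f\le1$ forces the piece to be the constant 1. All other pieces have the form $\alpha(1-\theta)$ or $\beta\theta$. This proves (4).

*Step 5: attainment.* Rule B never stops on an episode of one type. On other episodes, (1) gives
$$g=(\theta-\mu(1-\theta))^++(1-\theta-\nu\theta)^+ .$$
If $\alpha=0$ or $\beta=0$, take $(\mu,\nu)=(0,0)$. Otherwise take $(0,\beta)$ if $\alpha=1$, take $(\alpha,0)$ if $\beta=1$, and take $(\alpha-1,\beta-1)$ if $\alpha,\beta\ge2$. ∎

Rule I has $\alpha=2$ and $\beta=\infty$. Since the parameters are discrete, it admits no slight relaxation.

**Corollary 1.** Suppose that a length-independent rule has smaller error than Rule I at some ratio greater than 1. Then it stops every episode with $0<k\le1$ with probability at most $1/(k+1)$.

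**Proof.** By (4), the hypothesis forces $\alpha\le1$ or $\beta\le1$. Either gives the bound for $k\le1$. ∎

Such a rule detects failure no more often than one that looks only at the first reward.

### C. The Form of the Error for Any Number of Types

Let $O=(0,\infty)^d$. For a permutation $\sigma$ of the types, define
$$\pi_\sigma(x)=\prod_{j=1}^d\frac{x_{\sigma(j)}}{x_{\sigma(j)}+x_{\sigma(j+1)}+\dots+x_{\sigma(d)}}.$$
These are the Plackett–Luce probabilities [14]. For an integer vector $v\in O$, the number $\pi_\sigma(v)$ is the probability that the types make their first appearances in the order $\sigma$.

**Theorem 2.** Let $C\subseteq O$ be a nonempty connected open cone. Suppose that a rule never stops at a composition in $C$, and that $p(mv)=p(v)$ for all integer $v\in C$ and $m\ge1$. Then there are constants $c_\sigma$ such that
$$g(v)=\sum_\sigma c_\sigma\pi_\sigma(v)\qquad\text{for all integer }v\in C.\tag{6}$$

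**Proof.** *Step 1: analyticity.* Let $S(u)$ count the histories of composition $u$ at which the rule first stops, and put
$$H(z)=1-\sum_uS(u)z^u .$$
Fix a probability vector $z\in C$. Choose $\delta>0$ so that all probability vectors within $\delta$ of $z$ in the maximum norm lie in $C$. Stopping at step $j$ requires some empirical frequency to deviate from $z$ by at least $\delta$. Hoeffding's inequality [15] for independent sampling therefore gives
$$\sum_{|u|=j}S(u)z^u\le 2d\,e^{-2\delta^2j}.\tag{7}$$
Thus the series $H$ converges absolutely on the polydisc of radii $e^{\delta^2}z_i$. It follows that $F(x)=H(x/|x|)$ is real analytic on $C$.

Now take $z=v/|v|$ with $v\in C$ an integer vector. As $m\to\infty$, the probability that the episode $mv$ stops at step $j$ tends to the left side of (7). It obeys the same bound, because Hoeffding's inequality also holds without replacement [15]. Dominated convergence gives $g(v)=\lim_m g(mv)=F(v)$.

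*Step 2: differential equations.* For large $m$, all points $mv-e_i$ lie in $C$. Equality in (3) at $mv$ then reads
$$\sum_iv_i\,[F(v-te_i)-F(v)]=0\qquad\text{at }t=1/m .$$
The left side is analytic near $t=0$, so all its Taylor coefficients vanish. Hence
$$\sum_ix_i\,\partial_i^{\,j}F(x)=0\qquad(j=1,2,\dots)\tag{8}$$
at the integer points of $C$. Homogeneity extends (8) to the rational points, and continuity extends it to all of $C$.

*Step 3: the analytic solutions of (8) on $C$ form a space of dimension at most $d!$.* Fix $z\in C$ and put $Q_j(\xi)=\sum_iz_i\xi_i^j$ for $1\le j\le d$. These forms have no common complex zero other than 0. Indeed, grouping the equal nonzero coordinates of such a zero would give a Vandermonde system with a solution whose entries are positive sums of the $z_i$.

By Bézout's theorem, the ideal $(Q_1,\dots,Q_d)$ has codimension $1\cdot2\cdots d=d!$. Let $\mathcal P$ be the space of polynomials annihilated by every $Q_j(\partial)$. It is the orthogonal complement of the ideal under the pairing $\langle P_1,P_2\rangle=(P_1(\partial)P_2)(0)$, so $\dim\mathcal P=d!$.

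Since $C$ is connected, a nonzero analytic solution has a lowest nonzero homogeneous Taylor term $P$ at $z$. The terms of degree $\deg P-j$ in (8) give $Q_j(\partial)P=0$, so $P\in\mathcal P$. Filter the solutions by their order of vanishing at $z$. The successive quotients embed in the corresponding homogeneous parts of $\mathcal P$, which proves the bound.

*Step 4: a basis.* If all $v_i\ge2$, the last reward is not a first appearance. Each $\pi_\sigma$ therefore satisfies (3) with equality at such $v$, and solves (8) by the argument of Step 2.

Put $x_{\tau(j)}=t^j$ and let $t\downarrow0$. Then $\pi_\tau\to1$ and every other $\pi_\sigma\to0$. The $\pi_\sigma$ are thus linearly independent as rational functions, and hence on $C$. By Step 3 they span the solutions. ∎

The number $d!$ cannot be lowered. Consider the rule that stops when $\sigma(1),\dots,\sigma(d-1)$ have first appeared in that order while $\sigma(d)$ has not appeared. It is length-independent, never stops in $O$, and has error $\pi_\sigma$ there.

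### D. The Shape of the Continuation Region

By a *region* we mean a nonempty connected open cone $C\subseteq O$ that is the interior of its closure. The last condition excludes slits that the lattice might not see.

**Region Rule for $C$**: *Once all $d$ types have appeared, continue exactly as long as the current composition lies in $C$.*

Any behavior is allowed before all types have appeared. We call $C$ a *ballot region* if some region rule for $C$ is length-independent and lets at least one history containing all types survive. A *ballot vector* is an integer vector with largest entry 1 and at least one negative entry.

**Theorem 3.** Every ballot region has the form
$$C=\{x\in O:\ r\cdot x>0\ \text{ for all }r\in\mathcal R\}$$
for a finite, possibly empty, set $\mathcal R$ of ballot vectors. The function $F=\sum c_\sigma\pi_\sigma$ in (6) is positive on $C$ and vanishes on each wall $r\cdot x=0$.

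**Proof.** The function $F$ is analytic on $O$ and satisfies the elliptic equation $\sum_ix_i\partial_i^2F=0$. On $C$ it is nonnegative and not identically zero. The strong maximum principle [16, Theorem 3.5] gives $F>0$ on $C$.

Let $v\in C$ be an integer vector with all $v_i\ge2$. Both $g$ and $F$ satisfy (3) with equality at $v$, while $g=0$ at the integer points of $O\setminus C$. Subtracting gives
$$\sum_{i:\ v-e_i\notin C}v_i\,F(v-e_i)=0.\tag{9}$$

*Step 1: $F$ vanishes on $\Gamma=\partial C\cap O$.* Take $z\in\Gamma$ with $|z|=1$. Every small ball around $z$ contains rational points $y\in C$ and $y'\notin C$. Choose an integer $\lambda$ with $\lambda y>y'$ coordinatewise. For a large $m$ clearing denominators, join $m\lambda y$ to $my'$ by a path with steps $-e_i$ that stays within bounded distance of the segment. Some step of this path leaves $C$.

Shrinking the ball and increasing $m$, we obtain points $v$ with $|v|\to\infty$ and $v/|v|\to z$ for which the sum in (9) is nonempty. Pass to a subsequence with a fixed index set $I$ and divide by $|v|$. The limit is $(\sum_{i\in I}z_i)F(z)=0$.

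*Step 2: exits land exactly on the boundary.* The points of $\Gamma$ touched by a small open ball inside $C$ are dense in $\Gamma$, as one sees by taking nearest boundary points. At each of them, Hopf's boundary lemma [16, Lemma 3.4] gives $\nabla F\ne0$.

Let $z\in\Gamma$ be any point with $|z|=1$ and $r=\nabla F(z)\ne0$. Near $z$, the zero set of $F$ is a smooth hypersurface with two connected sides. Since $F>0$ on $C$ and $F=0$ on $\Gamma$, the region coincides near $z$ with $\{F>0\}$.

Consequently, for large $v$ with direction near $z$, every term of (9) is nonpositive, and so every term is zero. Each step $-e_i$ that leaves $C$ there lands on $\{F=0\}$. With Step 1, this gives integer points $u$ such that $F(u)=0$, $|u|\to\infty$ and $u/|u|\to z$.

*Step 3: the normal is a ballot vector.* Homogeneity gives $r\cdot z=0$, so $r$ has entries of both signs. Say $r_1$ is the largest. For each fixed $h\in\mathbb Z^d$,
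$$|u|\,F(u+h)\longrightarrow r\cdot h.\tag{10}$$
Fix $i$ and an integer $T>|r_i|/r_1$. By (10), for large $u$ the path $u+e_i+te_1$, with $t=T,T-1,\dots,-T$, starts inside $C$ and ends outside. By Step 2, $F$ vanishes at one of its points. Along a subsequence the corresponding $t$ is constant, and (10) gives $r_i+tr_1=0$. Hence $r/r_1$ is a ballot vector.

*Step 4: the walls.* Step 3 applies at all points of the hypersurface near $z$. Its unit normal is continuous and takes countably many values, so it is locally constant. The hypersurface is therefore locally the hyperplane $r\cdot x=0$, and $r\cdot x$ divides the numerator of $F$.

Only finitely many hyperplanes arise in this way. By density they cover $\Gamma$, and they avoid $C$ because $F>0$ there. Thus $C$ is one chamber of their arrangement in $O$, lying on the positive side of each $r$. ∎

This settles what happens to Rule I when rewards have unequal magnitudes, a case set aside in [1].

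**Corollary 2.** Let the types have real values $r_1,\dots,r_d$, with both signs present. Stopping once the cumulative reward is nonpositive is length-independent if and only if $r$ is a positive multiple of a ballot vector.

**Proof.** For necessity, apply Theorem 3 to $\{x\in O:r\cdot x>0\}$. Sufficiency is (1). ∎

### E. Three Reward Types

Write the composition as $(a,b,c)$ and put $n=a+b+c$.

**Theorem 4.** Up to renaming the types, the ballot regions for $d=3$ are exactly the following subsets of $O$:

1. $O$ itself;
2. $\{r\cdot(a,b,c)>0\}$, for a ballot vector $r$;
3. $\{a>\mu b,\ a+b>\nu c\}$ and $\{a>\mu b,\ c>\nu(a+b)\}$, for integers $\mu,\nu\ge1$;
4. $\{a>b>c\}$.

**Proof.** Case 1 is realized by never stopping, and case 2 by (1). Case 4 is realized by (2), applied to the types that are present. For case 3, run one ballot test on the subsequence of the first two types, once it is nonempty. Run another on the sequence in which those two types are merged. The two sequences are independent and uniformly ordered, so the survival probability is a product of two instances of (1).

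For the converse, Theorem 3 lets us assume that there are at least two walls. The identity
$$\frac an\cdot\frac b{b+c}=\frac b{b+c}-\frac bn$$
and Theorem 2 give
$$F=\frac Ln+A\,\frac{a-b}{a+b}+B\,\frac{b-c}{b+c}+D\,\frac{c-a}{c+a},\tag{11}$$
where $L$ is a linear form and $A,B,D$ are constants. Regard each wall as a projective line. It meets the positive triangle, and the restriction of $F$ to it is the zero rational function.

Suppose $A\ne0$. Where a wall crosses the pole line $a+b=0$, either $a-b$ vanishes or another term of (11) must cancel the pole. The crossing is therefore one of the following:

- an *ordinary point* $(0,0,1)$ or $(1,-1,0)$;
- the *corner* $(1,-1,1)$, which requires $B\ne0$;
- the *corner* $(-1,1,1)$, which requires $D\ne0$.

The cyclic analogues hold for the pole lines $b+c=0$ and $c+a=0$. A line through ordinary points of two different pole lines is one of $a=0$, $b=0$, $c=0$, $n=0$. None of these is a wall. We now distinguish how many of $A,B,D$ are nonzero.

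*None.* Then $F=L/n$ has at most one wall, contrary to assumption.

*One, say $A$.* The numerator $L(a+b)+A(a-b)n$ is quadratic. There are thus exactly two walls, and it is a multiple of the product of their linear forms. It vanishes at both $(0,0,1)$ and $(1,-1,0)$, and no wall contains both points. Hence one ballot vector has $r_3=0$ and the other has $r_1=r_2$. This is case 3.

*Two, say $A$ and $B$.* Every wall must pass through $(1,-1,1)$. The polynomial $n(a+b)(b+c)F$ restricts on $a+b=0$ to $A(a-b)n(b+c)$, which has a simple zero at that point. Two walls would make this a multiple zero, a contradiction.

*Three.* Every wall passes through a corner. Consider one through $(1,-1,1)$. It contains no second corner, since two corners span a pole line. It therefore meets $c+a=0$ at $(0,1,0)$ or $(-1,0,1)$, and so is $a=c$ or $a+2b+c=0$. The latter misses $O$. By symmetry, all walls are among $a=b$, $b=c$ and $c=a$.

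On $a=b$, formula (11) becomes
$$\frac{L}{2a+c}+(B-D)\frac{a-c}{a+c}.$$
This vanishes identically only if $B=D$ and $L$ vanishes on the line. Two such walls force $A=B=D$ and $L=0$. Then $F$ vanishes on all three lines, so $C$ is one of their six chambers. This is case 4. ∎

Theorems 1 and 4 both give countable lists. With three types and no restriction to region rules, no countable list exists.

**Theorem 5.** For $d=3$, length-independent rules have continuum many distinct error functions.

**Proof.** Take any family of intervals $I=[h/q,h'/q']\subseteq[0,1]$ with disjoint interiors, whose endpoints are fractions satisfying $h'q-hq'=1$. On $[0,1]^2$ define
$$G(s,t)=\begin{cases}(qs-h)(h'-q't)+(qt-h)(h'-q's)&\text{on each }I\times I,\\ |s-t|&\text{elsewhere.}\end{cases}$$
The two expressions agree on the boundary of each square. For fixed $t\in I$, the function $G(\cdot,t)$ is $|\cdot-t|$ with its graph over $I$ replaced by the chord. By symmetry, $G$ is convex in each variable separately, and $0\le G\le1$.

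For $j=a+b\ge1$, put $s=a/j$, $t=j/n$ and $g(a,b,c)=G(s,t)$. Put $g(0,0,c)=1$. This function is invariant under scaling, and we check the conditions of Lemma 1.

We have $M(a,b,c)=\binom ja\binom nj$, and both $\binom ja s$ and $\binom nj t$ are integers. At each point, $G$ is an integer combination of $1,s,t,st$. Hence $Mg$ is an integer.

Inequality (3) is trivial if $j=0$, so let $j\ge1$ and $n\ge2$, and delete the last reward. With probability $t$ it has one of the first two types. The conditional mean of $g$ is then at least $G(s,\frac{j-1}{n-1})$. For $j\ge2$ this follows from convexity in $s$, and for $j=1$ from $g(0,0,c)=1$. With probability $1-t$ the new value is $G(s,\frac j{n-1})$. Convexity in $t$ now gives (3).

Finally, $G(s,s)>0$ exactly when $s$ is interior to a chosen interval. Every rational point $(s,s)$ with $0<s<1$ comes from a composition. Different subfamilies of $\{[\frac1{i+1},\frac1i]:i\ge1\}$ therefore give different errors. ∎

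## III. EXACT EXAMPLES AND THEIR INTERPRETATION

Table I compares a short episode with its double. The entries are exact and come from (1), (2) or direct counting. In the first four rows, the rule stops when the cumulative reward is nonpositive.

TABLE I. TERMINATION ERRORS UNDER DOUBLING

| Rule | $v$ | $p(v)$ | $p(2v)$ | Ballot region? |
|---|---|---|---|---|
| Values $(1,-1)$, Rule I | $(2,1)$ | $2/3$ | $2/3$ | Yes |
| Values $(1,-2)$ | $(3,1)$ | $3/4$ | $3/4$ | Yes |
| Values $(2,-1)$ | $(1,1)$ | $1/2$ | $2/3$ | No |
| Values $(2,1,-1)$ | $(1,1,1)$ | $1/2$ | $23/45$ | No |
| Thrall's order $a>b>c$ | $(3,2,1)$ | $29/30$ | $29/30$ | Yes |
| Keep $a>b$ and $a>c$ | $(2,1,1)$ | $5/6$ | $59/70$ | No |

The second and third rows show the asymmetry in Corollary 2. Doubling the penalty preserves length independence, whereas doubling the positive reward destroys it.

The last row is Kreweras's region. Both of its walls have ballot vectors, so the necessary condition of Theorem 3 is not sufficient. Theorem 4 also shows that no change to the rule before all types have appeared can remove its dependence on length, short of stopping every history that contains all three types.

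## IV. CONCLUSIONS AND FUTURE WORK

The length independence noticed in [1] is very restrictive. For two reward types it leaves only the errors (4), so any improvement on Rule I either depends on length or detects failure no better than the first reward does. For any number of types, a ballot region is polyhedral and its formula lies in a fixed space of dimension $d!$. For three types, the regions of Takács and Thrall and products of two ballot conditions are the only proper examples.

These results concern exact length independence and deterministic rules; a coin toss between two rules already gives errors outside (4). For $d\ge4$ we have not determined which of the polyhedral cones allowed by Theorem 3 occur. It would be interesting to know whether all of them arise by applying the constructions of Takács and Thrall to nested groups of merged types.
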